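\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}

\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\C{\mathbf{C}} \def\I{\mathbf{I}}
\def\M{\mathbf{M}} \def\T{\mathbf{T}} \def\W{\mathbf{W}}
\def\bL{\mathbf{L}} \def\bS{\mathbf{S}}
\def\bb{\mathbf{b}} \def\bg{\mathbf{g}} \def\bh{\mathbf{h}} \def\bu{\mathbf{u}}
\def\m{\mathbf{m}} \def\w{\mathbf{w}} \def\x{\mathbf{x}} \def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\Gam{\boldsymbol{\Gamma}} \def\Sig{\boldsymbol{\Sigma}}
\def\Del{\boldsymbol{\Delta}} \def\teta{\boldsymbol{\theta}}
\def\Hc{\mathcal{H}} \def\Fc{\mathcal{F}} \def\Mc{\mathcal{M}}
\def\E{\mathbb{E}} \def\EN{\mathbb{E}_N} \def\TR{\mathsf{T}} \def\dd{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cov}{Cov}

\title{A contraction proof of the asymptotic normality of the generalized
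symmetric FastICA estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized symmetric FastICA algorithm estimates all the sources of a
linear mixture at once, with a separate nonlinearity for each. Wei showed that
its output is asymptotically normal and found the covariance matrix, allowing
for skewed sources and for empirical centering and whitening. We give a short,
self-contained proof of this theorem under the same assumptions. The iteration
is rewritten as a map on unconstrained matrices whose population version has
zero derivative at the true solution, in the matrix and in the centering vector
alike. This one fact gives the existence of the estimator, the convergence of
the algorithm to it, its consistency, and its equivalence to a single step
taken from the true sources. The covariance is then a sum of squares. No
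contrast function, Lagrange multiplier or M-estimation theorem is needed.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{ndependent} Component Analysis (ICA) seeks to recover
independent signals of which only linear mixtures are observed \cite{COMON}. A
standard tool for this task is the FastICA algorithm of Hyv\"arinen and Oja
\cite{HO97,HYVA99}, a fixed-point iteration run on centered and whitened data.

The one-unit version of FastICA finds the sources one after another. The
symmetric version updates all the rows of the demixing matrix together and then
orthogonalizes them. Its generalized form \cite{KTO} lets each row have its own
nonlinearity, which can be adapted to the corresponding source in order to
approach the Cram\'er-Rao bound. To choose the nonlinearities well, one must
know the asymptotic covariance of the estimator.

Tichavsk\'y, Koldovsk\'y and Oja \cite{TKO} computed the asymptotic variances
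for one iteration started at the true solution, by a formula valid for
symmetrically distributed sources. The theorem for the output of the algorithm
and for general sources is due to Wei \cite[Theorem~8]{WEI}. Wei's proof, like
the shorter derivation of Miettinen et al.\ \cite{MIET17}, replaces the
algorithm by a system of estimating equations. One then has three tasks: to
produce a consistent solution, to linearize the equations at that solution, and
to relate the solution to the algorithm. These works are discussed in
Section~\ref{sec:related}.

Here we keep the algorithm, and one estimate does all three jobs. Two
preparations make this possible. First, we subtract from each nonlinearity its
best affine approximation, which does not change the iterates. Second, we
absorb the whitening into the orthogonalization step, so that the iteration
makes sense on a full ball of matrices. The population version of the resulting
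map has zero derivative at the truth (Lemma~\ref{lem:zero}). The empirical map
is therefore a contraction, with a constant that tends to zero near the truth,
and its fixed point agrees to first order with its value at the true sources.

Section~II sets up the model and the algorithm. Section~III rewrites the
iteration and establishes its convergence. Section~IV states the main theorem
and reviews the literature, and Section~V concludes. The two theorems are
proved in the appendices.

\section{ICA data model and method}
Vectors and matrices are written in bold, and $\|\cdot\|$ is the Euclidean or
Frobenius norm. The derivative of a map $F$ is denoted by $\dd F$ and is
measured in operator norm. The symbol $\EN$ denotes the average over the
sample, and $\delta_{ij}$ is the Kronecker delta.

\subsection{ICA data model}
Let $\y=\mathbf{H}\mathbf{s}$, where $\mathbf{H}$ is an invertible $d\times d$
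matrix and $\mathbf{s}$ has independent components of unit variance. Fix a
permutation matrix $\mathbf{P}$ and a diagonal matrix $\mathbf{D}$ with
diagonal entries $\pm1$, and put
\[
\B=\mathbf{D}\mathbf{P}\mathbf{H}^{-1},\qquad
\W^*=\B\cov(\y)^{1/2},\qquad
\z=\B(\y-\E[\y]).
\]
The orthogonal matrix $\W^*$ is the demixing matrix to be estimated. The
components of $\z$ are the centered sources, ordered and signed as $\W^*$
extracts them. They are independent, with mean $0$ and variance $1$.

We observe i.i.d.\ copies $\y(1),\dots,\y(N)$ of $\y$. The standardized data
are
\[
\x(t)=\widehat\C^{-1/2}(\y(t)-\bar\y),\qquad
\bar\y=\EN[\y],\qquad
\widehat\C=\EN[(\y-\bar\y)(\y-\bar\y)^\TR].
\]
They satisfy $\EN[\x]=0$ and $\EN[\x\x^\TR]=\I$. Write $\bar\z=\EN[\z]$,
$\bS=\B\widehat\C\B^\TR=\EN[\z\z^\TR]-\bar\z\bar\z^\TR$ and
$\widehat\A=\widehat\C^{-1/2}\B^{-1}$. Then
\begin{equation}\label{eq:A}
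\x(t)=\widehat\A(\z(t)-\bar\z),\qquad \widehat\A\bS\widehat\A^\TR=\I .
\end{equation}
By the strong law of large numbers, almost surely $\widehat\C$ is invertible
for large $N$, and
\begin{equation}\label{eq:lln}
\bar\z\to0,\qquad \bS\to\I,\qquad \widehat\A\to\W^{*\TR}.
\end{equation}

\subsection{Generalized symmetric FastICA algorithm}
Given nonlinearities $G_1,\dots,G_d$, let $g_i=G_i'$. Let $\bg(\bu)$ and
$\bg'(\bu)$ be the vectors with entries $g_i(u_i)$ and $g_i'(u_i)$. From an
orthogonal matrix $\W_0$, the algorithm computes $\W_{k+1}=\widehat\Fc(\W_k)$,
where
\[
\widehat\Hc(\W)=\EN\big[\diag(\bg'(\W\x))\W-\bg(\W\x)\x^\TR\big],\qquad
\widehat\Fc(\W)=\big(\widehat\Hc(\W)\widehat\Hc(\W)^\TR\big)^{-1/2}
\widehat\Hc(\W).
\]
Rows may change sign from one step to the next. As usual, fixed points and
convergence are understood up to the signs of the rows.

\section{Fixed points of the generalized symmetric FastICA algorithm}

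\subsection{Assumptions}
Define
\[
\eta_i=\E[g_i(z_i)],\quad
\gamma_i=\E[g_i(z_i)z_i],\quad
\beta_i=\E[g_i(z_i)^2],\quad
\alpha_i=\E[g_i'(z_i)]-\gamma_i,\quad
\tau_i=\tfrac14(\E[z_i^4]-1).
\]
We assume throughout that, for some $c,p>0$ and every $i$:
\begin{enumerate}
\item $G_i$ is even or odd;
\item $G_i$ is four times differentiable, and
$|G_i^{(k)}(t)|\le c(|t|^p+1)$ for $0\le k\le4$;
\item $\E[\|\y\|^{2p}]<\infty$ and $\tau_i<\infty$;
\item $\alpha_i\ne0$.
\end{enumerate}
These are the hypotheses of \cite{WEI}. The last one is imposed in
\cite[Theorem~4]{WEI}, on which the definition of the estimator rests. In
\cite{WEI} the constants are computed without the signs $\mathbf{D}$. By
Assumption~1 this changes at most the signs of $\alpha_i,\gamma_i,\eta_i$,
which do not enter the final formula. Since fourth moments are finite, we may
enlarge $p$ and $c$ so that $p\ge2$. Then $p+2\le2p$, so
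$\E[\|\z\|^{p+2}]<\infty$.

\subsection{An equivalent form of the iteration}
Put $a_i=|\alpha_i|$, $\bL=\diag(a_1,\dots,a_d)$ and
\[
h_i(t)=\sign(\alpha_i)\,\big(g_i(t)-\eta_i-\gamma_it\big).
\]
Because $1$ and $z_i$ are orthonormal random variables,
\begin{equation}\label{eq:h}
\E[h_i(z_i)]=\E[h_i(z_i)z_i]=0,\qquad
\E[h_i'(z_i)]=a_i,\qquad
\E[h_i(z_i)^2]=\beta_i-\gamma_i^2-\eta_i^2 .
\end{equation}
Let $\teta=(\Gam,\m)$ consist of an arbitrary $d\times d$ matrix and a vector,
with $\|\teta\|=\|\Gam\|+\|\m\|$, and let $\teta^*=(\I,0)$. Define
\begin{gather}
\widehat\Mc(\teta)=\EN\big[\diag(\bh'(\bu))-\bh(\bu)\bu^\TR\big]\,\Gam,
\qquad\text{where }\bu=\Gam(\z-\m),\label{eq:M}\\
\Pi(\M,\Sig)=(\M\Sig\M^\TR)^{-1/2}\M,\qquad
\widehat\Phi(\teta)=\Pi\big(\widehat\Mc(\teta),\bS\big).\notag
\end{gather}
The map $\Pi$ is defined for invertible $\M$ and symmetric positive definite
$\Sig$. It is smooth, because the matrix square root is smooth on positive
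definite matrices. Note that $\Pi(\Del,\I)=\I$ for every diagonal $\Del$ with
positive diagonal entries.

\begin{lemm}\label{lem:form}
Let $\Gam_0=\W_0\widehat\A$ and $\Gam_{k+1}=\widehat\Phi(\Gam_k,\bar\z)$. As
long as $\Gam_k$ is defined, so is $\W_k$, and it equals
$\Gam_k\widehat\A^{-1}$ up to the signs of the rows.
\end{lemm}
\begin{IEEEproof}
If $\w_i^\TR$ is row $i$ of $\W$, then row $i$ of $\widehat\Hc(\W)$ is
$\EN[g_i'(\w_i^\TR\x)\w_i-g_i(\w_i^\TR\x)\x]^\TR$. By Assumption~1, changing
the sign of $\w_i$ or of $g_i$ changes at most the sign of this row. The
orthogonalization commutes with sign changes of rows. Up to such signs, the
iterates are therefore those obtained with $\sign(\alpha_i)g_i$.

The row is also linear in $g_i$, and it vanishes when $g_i$ is affine, since
$\EN[\x]=0$ and $\EN[\x\x^\TR]=\I$. So we may run the algorithm with $h_i$ in
place of $g_i$.

Having done so, take an orthogonal $\W$ and put $\Gam=\W\widehat\A$ and
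$\m=\bar\z$. By \eqref{eq:A}, $\bu=\W\x$ and $\x^\TR=\bu^\TR\W$, so
$\widehat\Hc(\W)\widehat\A=\widehat\Mc(\Gam,\bar\z)$. Since
$\widehat\A\bS\widehat\A^\TR=\I$, it follows that
$\widehat\Fc(\W)\widehat\A=\widehat\Phi(\Gam,\bar\z)$.
\end{IEEEproof}

\subsection{Derivative at the true solution}
\begin{lemm}\label{lem:polar}
The derivative of $\Pi$ at $(\bL,\I)$ in the direction $(\dot\M,\dot\Sig)$ has
entries
\begin{equation}\label{eq:polar}
\dot\Pi_{ij}=\frac{\dot M_{ij}-\dot M_{ji}-a_j\dot\Sigma_{ij}}{a_i+a_j},
\qquad 1\le i,j\le d.
\end{equation}
\end{lemm}
\begin{IEEEproof}
We have $\Pi\Sig\Pi^\TR=\I$, and $\M\Pi^{-1}=(\M\Sig\M^\TR)^{1/2}$ is
symmetric. Differentiating these two facts at $(\bL,\I)$, where $\Pi=\I$, gives
\[
\dot\Pi_{ij}+\dot\Pi_{ji}=-\dot\Sigma_{ij},\qquad
\dot M_{ij}-a_i\dot\Pi_{ij}=\dot M_{ji}-a_j\dot\Pi_{ji}.
\]
Eliminating $\dot\Pi_{ji}$ yields \eqref{eq:polar}.
\end{IEEEproof}

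Let $\Mc$ be defined by \eqref{eq:M} with $\E$ in place of $\EN$, and let
$\Phi(\teta)=\Pi(\Mc(\teta),\I)$. The integrand in \eqref{eq:M} and its
$\teta$-derivative are continuous in $\teta$. Each of their terms contains one
of $h_i(u_i)$, $h_i'(u_i)$, $h_i''(u_i)$ and at most two factors affine in
$\z$. For $\teta$ in a bounded set, both are therefore dominated by the
integrable function
\begin{equation}\label{eq:dom}
\mathrm{const}\cdot(1+\|\z\|^{p+2}).
\end{equation}
In particular, $\Mc$ is $C^1$ and can be differentiated under the expectation.

\begin{lemm}\label{lem:zero}
We have $\Mc(\teta^*)=\bL$, $\Phi(\teta^*)=\I$ and $\dd\Phi(\teta^*)=0$.
\end{lemm}
\begin{IEEEproof}
By \eqref{eq:h} and independence, $h_i(z_i)$ is orthogonal to every affine
function of $\z$. At $\teta^*$ we have $\bu=\z$, which gives the first two
claims. Now differentiate at $\teta^*$ in any direction $(\dot\Gam,\dot\m)$, so
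that $\dot\bu=\dot\Gam\z-\dot\m$. For $i\ne j$,
\[
\dot\Mc_{ij}
=a_i\dot\Gamma_{ij}-\E[h_i'(z_i)\,\dot u_i\,z_j]-\E[h_i(z_i)\,\dot u_j]
=a_i\dot\Gamma_{ij}-a_i\dot\Gamma_{ij}-0=0.
\]
In the first expectation only the term $\dot\Gamma_{ij}z_j$ of $\dot u_i$
contributes, because $z_j$ is centered and independent of the other components.
The second vanishes because $\dot u_j$ is affine in $\z$. Thus $\dot\Mc$ is
diagonal, and \eqref{eq:polar} with $\dot\Sig=0$ gives $\dot\Phi=0$.
\end{IEEEproof}

\subsection{Convergence of the algorithm}
\begin{theo}\label{th:conv}
There is a constant $r>0$ with the following property. Almost surely, for all
large $N$, the algorithm converges from every orthogonal $\W_0$ with
$\|\W_0-\W^*\|\le r$ to one and the same orthogonal matrix $\widehat\W$, up to
the signs of the rows. With a suitable choice of these signs, the matrix
$\widehat\Gam=\widehat\W\widehat\A$ satisfies, almost surely,
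$\widehat\Gam\to\I$ and
\begin{equation}\label{eq:onestep}
\|\widehat\Gam-\widehat\Phi(\teta^*)\|
\le\varepsilon_N\big(\|\widehat\Gam-\I\|+\|\bar\z\|\big),
\qquad\text{where }\varepsilon_N\to0 .
\end{equation}
\end{theo}
\begin{IEEEproof}
This is proved in Appendix~\ref{app:conv}.
\end{IEEEproof}

By \eqref{eq:lln}, $\widehat\W\to\W^*$ almost surely. Any fixed point within
distance $r$ of $\W^*$ can serve as $\W_0$, so it equals $\widehat\W$ up to
signs. It is thus immaterial whether the estimator is defined as the output of
the algorithm or as its fixed point near $\W^*$.

\section{Asymptotic analysis of the generalized symmetric FastICA algorithm}

\subsection{Objective of the asymptotic analysis}
The estimator of $\B$ is
\[
\widehat\B=\widehat\W\widehat\C^{-1/2}=\widehat\Gam\B ,
\]
so $\widehat\Gam$ is the usual gain matrix, with the permutation and signs
removed. On the event where Theorem~\ref{th:conv} does not yet apply, whose
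probability tends to zero, the estimator may be defined arbitrarily. We want
the limiting law of the rows $\hat\bb_i^\TR$ of $\widehat\B$ around the rows
$\bb_i^\TR$ of $\B$. By \eqref{eq:onestep}, it will be enough to study
$\widehat\Phi(\teta^*)$, which is an explicit function of i.i.d.\ averages.

\subsection{Main result}
\begin{theo}[{Wei \cite[Theorem~8]{WEI}}]\label{th:main}
Under Assumptions 1--4, for each $i$ the vector $N^{1/2}(\hat\bb_i-\bb_i)$
converges in distribution to $\mathcal N(0,\mathbf R_i)$, where
\begin{equation}\label{eq:R}
\mathbf R_i=\sum_{j\ne i}
\frac{\beta_i-\gamma_i^2+\beta_j-\gamma_j^2+\alpha_j^2-\eta_i^2-\eta_j^2}
{(|\alpha_i|+|\alpha_j|)^2}\,\bb_j\bb_j^\TR+\tau_i\,\bb_i\bb_i^\TR .
\end{equation}
\end{theo}
\begin{IEEEproof}
This is proved in Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Related work}\label{sec:related}
In \cite{WEI}, a fixed point is first obtained as a local minimizer of a
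sign-corrected contrast function. This uses the optimality theory of one-unit
FastICA, the Lagrange conditions on the orthogonal group and a
positive-definiteness criterion for fixed points. The fixed point is then
treated as an M-estimator with $d^2+d$ parameters. The linearized system is
solved, and \eqref{eq:R} is assembled from a table of the covariances of the
estimating functions. We need neither the variational part nor the M-estimation
theorem, and the orthogonality relations \eqref{eq:h} replace the table.
Theorem~\ref{th:conv} also shows that the finite-sample iterates do reach the
fixed point, which \cite{WEI} takes for granted.

The shortest earlier derivation that we know is that of Miettinen et al.\
\cite[Theorem~1]{MIET17}; see \cite{MIET15} for the kurtosis case. For a common
nonlinearity, they give the counterpart of our expansion \eqref{eq:lin} for a
consistent sequence of solutions of the estimating equations. Their proof is
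written for a squared variant of the method, the symmetric case being similar.
The two linear equations in Lemma~\ref{lem:polar} correspond to their
linearized equations. To reach Theorem~\ref{th:main} along that route, one must
also derive the equations, construct the consistent solution, justify a Taylor
expansion at it, and show that the algorithm returns it. In the analogous
result for the one-unit version \cite[Theorem~2.2]{ILMO}, consistency and the
Taylor expansion are hypotheses. Here the estimating equations are not needed,
and the other three points all follow from Lemma~\ref{lem:zero}.

Closest in spirit is \cite{TKO}, from which comes the idea of computing one
step from the true solution by perturbing the symmetric orthogonalization.
Inequality \eqref{eq:onestep} turns that idea into a statement about the limit
of the algorithm. Our step is also easier to compute, since the nonlinearities
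are evaluated at the i.i.d.\ sources themselves and not at their empirically
standardized version.

Several other ingredients are known. That FastICA ignores the affine part of a
nonlinearity is noted in \cite{VALP,VIRTA}. The normalization
$(\M\Sig\M^\TR)^{-1/2}\M$ appears in \cite{HYVA99}. The sign adjustment, the
multiplicative form of the update and the first-order behavior of the polar
factor are discussed in \cite{ABLIN}. The vanishing of the derivative along the
constraint set underlies the quadratic convergence of FastICA
\cite{HYVA99,OJAYUAN,SHEN}. Finite-sample convergence of the one-unit version
is studied in \cite{DERM}, and contraction arguments for Newton-type ICA
estimators occur in \cite{CHEN}. What we add is the choice of the map
$\widehat\Phi$, for which the population derivative vanishes in all directions,
including those of whitening and centering, and the resulting proof.

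\section{Conclusion}
Once the nonlinearities are freed of their affine parts and the whitening is
absorbed into the iteration, the population FastICA map has zero derivative at
the true solution. Both the convergence of the finite-sample algorithm and
Wei's limit theorem follow from this. The only outside tools are the
contraction principle, the uniform law of large numbers and the central limit
theorem.

\appendices

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}
We use the classical uniform strong law of large numbers
\cite[Theorem~2]{JENN}. Let $\Theta$ be a compact subset of a Euclidean space,
and let $f(\teta,\z)$ be continuous in $\teta\in\Theta$, measurable in $\z$,
and dominated by an integrable function of $\z$. Then almost surely
$\EN[f(\teta,\z)]\to\E[f(\teta,\z)]$ uniformly on $\Theta$.

By Lemma~\ref{lem:zero}, we can choose $r>0$ such that $\Mc(\teta)$ is
invertible and $\|\dd\Phi(\teta)\|\le1/4$ on the ball
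$\Theta=\{\|\teta-\teta^*\|\le3r\}$. By \eqref{eq:dom} and the uniform law,
almost surely $\widehat\Mc\to\Mc$ and $\dd\widehat\Mc\to\dd\Mc$ uniformly on
$\Theta$. Fix a realization for which this and \eqref{eq:lln} hold. The map
$\Pi$ is smooth near the compact set $\Mc(\Theta)\times\{\I\}$. Hence
$\widehat\Phi$ is defined on $\Theta$ for large $N$, and by the chain rule
\begin{equation}\label{eq:C1}
\widehat\Phi\to\Phi\quad\text{and}\quad\dd\widehat\Phi\to\dd\Phi
\quad\text{uniformly on }\Theta .
\end{equation}
In particular $\rho_N=\|\widehat\Phi(\I,\bar\z)-\I\|\to0$, and for large $N$
\[
\sup_\Theta\|\dd\widehat\Phi\|\le\tfrac12,\qquad
\rho_N\le r,\qquad \|\bar\z\|\le r,\qquad \|\widehat\A-\W^{*\TR}\|\le r .
\]

The map $\Gam\mapsto\widehat\Phi(\Gam,\bar\z)$ is then a
$\frac12$-contraction of the ball $\{\|\Gam-\I\|\le2r\}$ into itself. This ball
contains $\Gam_0=\W_0\widehat\A$, because
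$\|\W_0\widehat\A-\I\|=\|\widehat\A-\W_0^\TR\|\le2r$. By the contraction
principle, $\Gam_k$ converges to the unique fixed point $\widehat\Gam$ in the
ball, and $\|\widehat\Gam-\I\|\le2\rho_N\to0$. By Lemma~\ref{lem:form}, $\W_k$
converges up to signs to $\widehat\W=\widehat\Gam\widehat\A^{-1}$, which is
orthogonal as a limit of orthogonal matrices.

Finally, since $\widehat\Gam=\widehat\Phi(\widehat\Gam,\bar\z)$, the mean value
inequality gives \eqref{eq:onestep}, with $\varepsilon_N$ the maximum of
$\|\dd\widehat\Phi\|$ on the segment from $\teta^*$ to $(\widehat\Gam,\bar\z)$.
This segment shrinks to $\teta^*$, so by \eqref{eq:C1} and the continuity of
$\dd\Phi$ we get $\varepsilon_N\to\|\dd\Phi(\teta^*)\|=0$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{First-order expansion}
Write $\widehat\Mc(\teta^*)=\Del+\T$, where $\Del$ is the diagonal part. Then
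$\Del\to\bL$ almost surely, $T_{ii}=0$, and $T_{ij}=-\EN[h_i(z_i)z_j]$ for
$i\ne j$. By \eqref{eq:h}, independence and Assumption~3, the entries of $\T$,
$\bar\z$ and $\EN[\z\z^\TR-\I]$ are averages of centered, square-integrable
i.i.d.\ variables. They are therefore $O_P(N^{-1/2})$, and
$\bS-\I=\EN[\z\z^\TR-\I]+O_P(N^{-1})$.

For large $N$ we have $\Pi(\Del,\I)=\I$. Since $\dd\Pi$ is continuous at
$(\bL,\I)$, integrating it along the segment from $(\Del,\I)$ to
$(\Del+\T,\bS)$ gives
\[
\widehat\Phi(\teta^*)-\I=\Pi(\Del+\T,\bS)-\Pi(\Del,\I)
=\dd\Pi(\bL,\I)[\T,\bS-\I]+o_P(N^{-1/2}).
\]
No rate of convergence is needed for $\Del$. By \eqref{eq:onestep},
\[
(1-\varepsilon_N)\|\widehat\Gam-\I\|
\le\|\widehat\Phi(\teta^*)-\I\|+\varepsilon_N\|\bar\z\|=O_P(N^{-1/2}),
\]
so the right-hand side of \eqref{eq:onestep} is $o_P(N^{-1/2})$. Together with
Lemma~\ref{lem:polar}, this proves that for all $i,j$
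\begin{equation}\label{eq:lin}
\widehat\Gamma_{ij}-\delta_{ij}=\EN[\xi_{ij}]+o_P(N^{-1/2}),\qquad
\xi_{ij}=\frac{h_j(z_j)z_i-h_i(z_i)z_j-a_j(z_iz_j-\delta_{ij})}{a_i+a_j}.
\end{equation}

\subsection{Covariance}
Fix $i$. The variable $\xi_{ii}=-(z_i^2-1)/2$ is centered, with variance
$\tau_i$. Now let $j\ne i$. By \eqref{eq:h} and independence, the three
products $h_j(z_j)z_i$, $h_i(z_i)z_j$ and $z_iz_j$ are centered and pairwise
orthogonal. Hence
\[
\E[\xi_{ij}^2]
=\frac{\E[h_i(z_i)^2]+\E[h_j(z_j)^2]+a_j^2}{(a_i+a_j)^2},
\]
which by \eqref{eq:h} is the coefficient of $\bb_j\bb_j^\TR$ in \eqref{eq:R}.
Moreover, $\xi_{ij}$ has mean zero when integrated over $z_j$ alone, while
$\xi_{ik}$ does not depend on $z_j$ for $k\ne j$. So
$\xi_{i1},\dots,\xi_{id}$ are uncorrelated, and the centered vector
$\sum_j\xi_{ij}\bb_j$ has covariance matrix $\mathbf R_i$.

Since $\widehat\B=\widehat\Gam\B$, expansion \eqref{eq:lin} gives
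\[
N^{1/2}(\hat\bb_i-\bb_i)=N^{1/2}\,\EN\Big[\sum_{j}\xi_{ij}\bb_j\Big]+o_P(1).
\]
The central limit theorem and Slutsky's lemma complete the proof.
\hfill$\blacksquare$

\end{document}
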